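# Rewards for a Liquidity Provider with a Hidden Stake: Approaching the First Best, and the Cost of Limited Collateral for Small Trades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the leader-follower game of Aqsha, Bergault and Sánchez-Betancourt, an automated market maker pays an agency cost because it cannot tell the deposits of its strategic liquidity provider (LP) from those of other LPs. That game credits the LP with the whole pool. We credit her only with the shares she paid for, and determine how far the reward can then be improved.

For a constant product pool whose swaps are suspended outside a compact set, and with no floor on the reward, the agency cost can be made arbitrarily small. The instrument is a penalty on extreme moves of the external price, although that price carries no information about the LP's actions.

For a risk-neutral venue in a linearized small-trade model, we then require the reward to be at least $-C$. As $C\to\infty$, the least agency cost over all contracts is asymptotically equal to the value of a one-dimensional obstacle problem. For fixed parameters this is an explicit multiple of $C^{-1/2}$, and a contract that never reads the pool achieves it to leading order.

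## 1. Introduction

An automated market maker (AMM) trades against reserves that liquidity providers (LPs) deposit in a pool. In return for a deposit, an LP receives shares of the pool, and with them an exposure to the price of the traded asset. This paper is about using that exposure as an incentive.

The literature mostly treats the exposure as a loss or a risk. Milionis et al. (2022) and Cartea et al. (2024) quantify the loss, Campbell et al. (2025) study the fees that compensate for it, and Hane (2026) studies hedging under collateral constraints.

Closest to this paper is Aqsha et al. (2025), henceforth ABS, who bring the contracting approach of El Euch et al. (2021) to AMMs. Their venue wants a risk-averse LP to deepen the pool, but sees her deposits only through the noise created by other LPs. A risk-neutral venue insures her fully against price moves and ties her reward to aggregate deposits. The noise in those deposits makes incentives costly.

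The performance criterion of ABS counts the deposits of the other LPs as wealth of the strategic LP. Her price exposure is therefore public even though her deposits are not. We keep their information structure and remove the other LPs' shares from her wealth. A hidden deposit then changes her exposure, and the optimal use of insurance changes with it. We prove three things.

1. In the constant product pool, with swaps suspended outside a compact set and no floor on the reward, the venue can approach the value it would obtain by dictating the LP's strategy. This holds for every noise level, and for risk-neutral and risk-averse venues (Theorems 1 and 2).
2. For a risk-neutral venue in the small-trade model, this first-best value is not attained. An explicit linear contract that *over-insures* the LP beats every contract that insures her price risk exactly (Proposition 3).
3. In the same model, we prove matching upper and lower bounds on the agency cost when the reward must be at least $-C$ and $C\to\infty$ (Theorem 3). The bounds allow the sensitivity of order flow to depth to shrink at any subexponential rate in $C$. They give the threshold at which linear contracts cease to be asymptotically optimal (Corollary 1).

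These results concern the modified criterion, so they do not contradict the theorems of ABS.

Several of the ideas have precedents. Mirrlees (1999) approaches the first best with rare, large penalties, and Jewitt et al. (2008) study bounded payments. Mirrlees's penalties are triggered by outcomes that are informative about effort, and they fail in the Brownian model of Holmström and Milgrom (1987). Ours are triggered by a signal whose law the agent cannot affect.

That pure noise can improve incentives when preferences are not separable goes back to Gjesdal (1982) and Arnott and Stiglitz (1988). Ederer et al. (2018) use an agent's wish to hedge to steer her effort. Cvitanić et al. (2017) obtain the first best in a portfolio problem where observed covariations reveal the exposure; in our model they do not. First-order conditions with a persistent hidden state appear in Williams (2015) and He et al. (2017). We have not found the implementation theorem, the obstacle problem or the rate $C^{-1/2}$ in earlier work.

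Section 2 sets up the game. Sections 3 and 4 treat the LP and the venue, Section 5 evaluates the formulae, and Section 6 concludes. The proofs are in the appendix.

## 2. The model

### 2.1 Probabilistic framework

Fix a horizon $T>0$ and a space $(\Omega,\mathcal F_T,\mathbb F,\mathbb P)$ satisfying the usual conditions. It carries a two-dimensional $\mathbb F$-Brownian motion $(W,B)$ and counting processes $N^\pm$ with no common jumps. The filtration is the public information, and it may contain further signals or lotteries. Integrals without limits run over $[0,T]$, and $c$ is a positive constant that may change from line to line.

The external price and the pool's reserve of the risky asset are
$$S_t=S_0+\sigma W_t,\qquad Y_t=Y_0+\eta B_t+\xi\,(N_t^+-N_t^-),$$
where $\sigma,\eta>0$ and $\xi\ge 0$ is the trade size. The pool price $Z$ starts at $Z_0>0$ and is constant between swaps. At a jump of $N^\pm$ it moves to $Z_{t-}Y_{t-}^2/(Y_{t-}\pm\xi)^2$. The intensities of $N^\pm$ are
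$$\lambda_t^\pm=\max\{a_0,\;a_1+a_2Y_{t-}\pm a_3(Z_{t-}-S_t)\}\;\mathbf 1_{\mathcal K}(Z_{t-},Y_{t-},S_t),$$
where $a_0>0$, $a_1,a_2,a_3\ge0$, and $\mathcal K$ is any compact subset of $(0,\infty)\times(\xi,\infty)\times\mathbb R$.

These are the dynamics of ABS with swaps suspended outside $\mathcal K$. The suspension keeps the intensities bounded and keeps $Z$ in a compact subset of $(0,\infty)$.

### 2.2 The weak formulation

The LP chooses her deposit speed from the set $\mathcal A$ of progressively measurable processes $\nu$ with $|\nu|\le\nu_\infty$. Write $\operatorname{cl}(x)=(x\vee-\nu_\infty)\wedge\nu_\infty$, and define
$$\frac{d\mathbb P^\nu}{d\mathbb P}=K_T^\nu=\exp\Big(\frac1\eta\int\nu\,dB-\frac1{2\eta^2}\int\nu^2dt\Big),\qquad B^\nu_t=B_t-\frac1\eta\int_0^t\nu\,ds .$$
Under $\mathbb P^\nu$, the pair $(W,B^\nu)$ is a Brownian motion and the intensities are unchanged. Aggregate deposits $\eta\,dB$ split into the LP's part $\nu\,dt$ and the other LPs' part $\eta\,dB^\nu$.

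Uniformly in $\nu$, both $K^\nu_T$ and $1/K_T^\nu$ have all moments, while $N^\pm_T$ and
$$\Upsilon=1+\sup_t|W_t|+\sup_t|B_t|$$
have all exponential moments under $\mathbb P^\nu$.

### 2.3 The problem of the follower: the LP

The pool has $Y_t\sqrt{Z_t}$ shares, a number that swaps do not change. A share is worth $\Pi_t=\sqrt{Z_t}+S_t/\sqrt{Z_t}$, and the LP holds $\ell^\nu_t=\ell_0+\int_0^t\sqrt{Z}\,\nu\,ds$ shares. As in ABS, she finances deposits in the external market with temporary impact $\mathfrak a>0$, and she holds no risky asset outside the pool. Her gain is
$$Q^\nu=\ell_T^\nu\Pi_T-\ell_0\Pi_0-\int(Z+S+\mathfrak a\nu)\,\nu\,dt .$$
With $G_t=\sqrt{Z_t}\,(\Pi_T-\Pi_t)$, this reads
$$Q^\nu=\int\ell^\nu d\Pi-\mathfrak a\int\nu^2dt=Q^0+\int(G\nu-\mathfrak a\nu^2)\,dt. \tag{2.1}$$
In particular, $|G_t|+|Q^\nu|\le c\Upsilon$.

**Remark 1.** If $\ell_0=Y_0\sqrt{Z_0}$, the criterion of ABS is $Q^\nu+\eta\,\Pi_T\int\sqrt{Z_{t-}}\,dB_t^\nu$. The extra term is the terminal value of the shares issued to the other LPs. It is the term that we remove.

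Let $\mathrm{CE}^\nu_r(\Xi)=-\frac1r\log\mathbb E^\nu[e^{-r\Xi}]$ for $r>0$, and let $\mathrm{CE}_0^\nu=\mathbb E^\nu$. The LP has risk aversion $\gamma>0$. A *contract* is a variable $\mathfrak R\in L^2(\mathbb P)$ with $\mathbb E[e^{-\gamma'\mathfrak R}]<\infty$ for some $\gamma'>\gamma$. Put
$$U(\mathfrak R,\nu)=\mathrm{CE}_\gamma^\nu(\mathfrak R+Q^\nu),\qquad V(\mathfrak R)=\sup_{\nu\in\mathcal A}U(\mathfrak R,\nu).$$
Both are finite, by the inequalities of Hölder and Jensen. A strategy $\nu$ is an *$\varepsilon$-response* if $U(\mathfrak R,\nu)\ge V(\mathfrak R)-\varepsilon$.

Our lower bounds hold for this whole class of contracts. The contracts we construct have all exponential moments, so they also satisfy Conditions 1 and 2 of ABS.

### 2.4 The problem of the leader: the venue

The venue collects fees $\Phi=\mathfrak r\,(N_T^++N_T^-)$ and has risk aversion $\zeta\ge0$. Its payoff is $J(\mathfrak R,\nu)=\mathrm{CE}^\nu_\zeta(\Phi-\mathfrak R)$. A contract is *admissible* if $V(\mathfrak R)\ge P_0$, where $P_0$ is the LP's reservation value.

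We do not assume that an optimal response exists or is unique. Instead we use the pessimistic and optimistic values
$$\underline J(\mathfrak R)=\lim_{\varepsilon\downarrow0}\,\inf_\nu J(\mathfrak R,\nu),\qquad \overline J(\mathfrak R)=\lim_{\varepsilon\downarrow0}\,\sup_\nu J(\mathfrak R,\nu),$$
where $\nu$ ranges over the $\varepsilon$-responses.

Let $\rho=\gamma\zeta/(\gamma+\zeta)$. Hölder's inequality, or Jensen's if $\zeta=0$, gives $J+U\le\mathrm{CE}^\nu_\rho(\Phi+Q^\nu)$. Every admissible contract therefore satisfies
$$\underline J(\mathfrak R)\le\overline J(\mathfrak R)\le J^{\rm FB}:=\sup_{\nu\in\mathcal A}\mathrm{CE}^\nu_\rho(\Phi+Q^\nu)-P_0. \tag{2.2}$$
We call $J^{\rm FB}$ the *first best*, and the shortfall from it the *agency cost*.

## 3. Solving the problem of the LP

Given $\mathfrak R$ and $\nu$, define the LP's normalized marginal utility and the associated measure by
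$$D_T=e^{-\gamma(\mathfrak R+Q^\nu-U(\mathfrak R,\nu))},\qquad D_t=\mathbb E_t^\nu[D_T],\qquad d\mathbb Q=D_T\,d\mathbb P^\nu .$$
Define $u=(u^W,u^B)$ by $d\langle D,W\rangle_t=D_{t-}u_t^W\,dt$ and $d\langle D,B\rangle_t=D_{t-}u_t^B\,dt$.

**Proposition 1.** *If $\nu$ is an optimal response to $\mathfrak R$, then almost everywhere*
$$\nu_t=\operatorname{cl}\Big(\frac{b_t+q_t}{2\mathfrak a}\Big),\qquad b_t=-\frac{u_t^B}{\gamma\eta},\qquad q_t=\mathbb E_t^{\mathbb Q}[G_t].$$

The term $b$ is the bonus per unit of aggregate deposits, which is the instrument used by ABS. The term $q$ is a hedging demand. The LP deposits more when pool shares do well in the states where she is poor.

The venue can create such states cheaply, because they need not be likely. For $n\ge2$, let $t_j=jT/n$ and
$$L^{j,\pm}=\exp\Big(\pm n^2(W_{t_{j+1}}-W_{t_j})-\frac{n^3T}{2}\Big),\qquad \Gamma_n=1-\frac1n+\frac1{2n^2}\sum_{j=0}^{n-1}\big(L^{j,+}+L^{j,-}\big).$$

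**Theorem 1.** *Let $\nu^*\in\mathcal A$, let $\mathfrak w$ be a bounded random variable, and set*
$$\mathfrak R_n=\mathfrak w-Q^{\nu^*}-\frac1\gamma\log\Gamma_n .$$
*Then $V(\mathfrak R_n)\to\mathrm{CE}_\gamma^{\nu^*}(\mathfrak w)$. Moreover, $\mathbb E^{\nu^n}\!\int(\nu^n-\nu^*)^2dt\to0$ for every choice of $1/n$-responses $\nu^n$ to $\mathfrak R_n$.*

The venue computes $Q^{\nu^*}$ from public data and its own recommendation $\nu^*$, so the term $-Q^{\nu^*}$ insures the *recommended* stake. The last term resembles a short position in far out-of-the-money strangles, and is the same for every recommendation. It makes any uninsured exposure very costly to the LP, and the only way to avoid such exposure is to hold the recommended stake.

## 4. Solving the problem of the venue

### 4.1 The constant product pool

**Theorem 2.** *In the model of Section 2, for all $\gamma,\eta>0$ and $\zeta\ge0$, the supremum of $\underline J$ over admissible contracts equals $J^{\rm FB}$.*

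The proof uses unbounded penalties and both tails of the arithmetic price $S$. We next ask how much survives when penalties are bounded.

### 4.2 Closed-form contracts for small trades

For the rest of Section 4 we work in the *small-trade model*:
$$\zeta=0,\qquad \xi=0,\qquad \Phi=2\mathfrak r\int(a_1+a_2Y_t)\,dt .$$
As in the approximations of ABS (Section 4.3), the pool price is frozen and fee income is linear in depth. There are no losses to arbitrageurs, and $G_t=S_T-S_t$.

Let $\theta=2a_2\mathfrak r$ be the marginal fee income from depth. We assume $0<\theta\le\bar\theta$ for a fixed $\bar\theta<2\mathfrak a\nu_\infty/T$, and we set
$$\bar\nu_t=\frac{\theta(T-t)}{2\mathfrak a},\qquad \mathfrak b=\mathfrak a+\frac1{2\gamma\eta^2},\qquad k=\sqrt{\frac{\gamma\sigma^2}{2\mathfrak b}} .$$
Completing the square gives
$$\mathbb E^\nu[\Phi+Q^\nu]=\mathbb E[\Phi]+\frac{\theta^2T^3}{12\mathfrak a}-\mathfrak a\,\mathbb E^\nu\!\int(\nu-\bar\nu)^2dt .$$
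Hence $\bar\nu$ is the first-best speed, and for every $\mathfrak R$ and $\nu$,
$$J^{\rm FB}-J(\mathfrak R,\nu)=\big(U(\mathfrak R,\nu)-P_0\big)+\mathfrak a\,\mathbb E^\nu\!\int(\nu-\bar\nu)^2dt+\frac1\gamma\,\mathbb E^\nu[-\log D_T]. \tag{4.1}$$
The three terms are a rent, a distortion and a risk premium.

Let $b$ be a deterministic function of bounded variation. Let $\Gamma$ be a positive functional of $W$ with $\mathbb E[\Gamma]=1$ and $|\log\Gamma|\le c\Upsilon$. Define
$$q_t=\frac{\mathbb E_t[\Gamma\,(S_T-S_t)]}{\mathbb E_t[\Gamma]},\qquad \nu^*=\operatorname{cl}\Big(\frac{b+q}{2\mathfrak a}\Big),\qquad \Lambda^\nu=\exp\Big(-\gamma\eta\int b\,dB^\nu-\frac{\gamma^2\eta^2}2\int b^2dt\Big),$$
and
$$\mathfrak R^{b,\Gamma}=P_0-Q^{\nu^*}-\frac1\gamma\log\big(\Gamma\Lambda^{\nu^*}\big).$$

**Proposition 2.** *In the small-trade model, $U(\mathfrak R^{b,\Gamma},\nu^*)=P_0$, and for every $\nu\in\mathcal A$,*
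$$U(\mathfrak R^{b,\Gamma},\nu)\le P_0-\mathfrak a\,\mathbb E^\nu\Big[\Gamma\Lambda^\nu\int(\nu-\nu^*)^2dt\Big]. \tag{4.2}$$
*Thus $\nu^*$ is the unique optimal response, and $\underline J=\overline J=J(\mathfrak R^{b,\Gamma},\nu^*)$ for this contract.*

For a deterministic function $\Psi$, write
$$\Gamma^\Psi=\exp\Big(\gamma\sigma\int\Psi\,dW-\frac{\gamma^2\sigma^2}2\int\Psi^2dt\Big).$$
The contract $\mathfrak R^{b,\Gamma^\Psi}$ is linear in the paths of $S$ and $Y$. It insures $\Psi_t$ more units of the asset than the LP holds.

**Proposition 3.** *In the small-trade model the following hold.*

*(i) Suppose that an admissible contract has an optimal response under which the LP is fully insured against price moves, that is, $u^W=0$. Then the agency cost at that response is at least*
$$\mathcal L^{\rm ins}=\frac{\theta^2T^3}{12\,\mathfrak b}.$$
*Equality holds for $\Gamma=1$ and $b_t=\theta(T-t)/(1+2\mathfrak a\gamma\eta^2)$.*

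*(ii) Let $\Psi^\circ_t=\frac{\theta}{\gamma\sigma^2}\big(1-\frac{\cosh k(T-t)}{\cosh kT}\big)$. The linear contract with $\Gamma=\Gamma^{\Psi^\circ}$ and $b=\dot\Psi^\circ/(\gamma\eta^2)$ has agency cost*
$$\mathcal L^{\rm lin}=\frac{\theta^2}{2\gamma\sigma^2}\Big(T-\frac{\tanh kT}{k}\Big)<\mathcal L^{\rm ins}.$$

*(iii) No admissible contract satisfies $\overline J(\mathfrak R)=J^{\rm FB}$.*

The contract in (i) is the counterpart of the risk-neutral contract of ABS. It induces the speed $\bar\nu/(1+2\mathfrak a\gamma\eta^2)$, which is their approximate speed without the term in $S+Z$. As $\gamma\to\infty$, the cost $\mathcal L^{\rm ins}$ tends to the entire gain $\theta^2T^3/(12\mathfrak a)$ from added liquidity, whereas $\mathcal L^{\rm lin}$ tends to zero.

### 4.3 Limited collateral

Suppose that the venue can collect at most a posted amount $C$ from the LP. Let
$$\mathcal L_-(\theta,C)=J^{\rm FB}-\sup\overline J(\mathfrak R),\qquad \mathcal L_+(\theta,C)=J^{\rm FB}-\sup\underline J(\mathfrak R),$$
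where the suprema run over admissible contracts with $\mathfrak R\ge-C$. Clearly $\mathcal L_-\le\mathcal L_+$. Define
$$\mathcal E(\Psi)=\int\Big(\mathfrak b\,\dot\Psi^2+\frac{\gamma\sigma^2}2\Psi^2\Big)dt,\qquad \mathcal O_C(t)=\frac1{\gamma\sigma\sqrt{2\gamma C\,(T-t)}},$$
and consider the obstacle problem
$$\mathcal D(\theta,C)=\max\Big\{\theta\int\Psi\,dt-\mathcal E(\Psi)\;:\;\Psi\in H^1(0,T),\ \Psi_0=0,\ \Psi\le\mathcal O_C\Big\}. \tag{4.3}$$

**Theorem 3.** *In the small-trade model, let $C\to\infty$. Let $\theta\in(0,\bar\theta]$ be fixed, or vary with $C$ (through $a_2$) subject to $|\log\theta|=o(C)$. Keep the other parameters fixed. Then*
$$\frac{\mathcal L_-(\theta,C)}{\mathcal D(\theta,C)}\to1\qquad\text{and}\qquad\frac{\mathcal L_+(\theta,C)}{\mathcal D(\theta,C)}\to1 .$$

The obstacle has a simple interpretation. The floor caps the LP's marginal utility at roughly $e^{\gamma C}$, so she ignores events much rarer than $e^{-\gamma C}$. The largest rally over $[t,T]$ that she takes into account is then $\sigma\sqrt{2\gamma C(T-t)}$. Giving that rally a small $\mathbb Q$-probability $p$ costs the venue about $p/\gamma$. Thus $\mathcal O_C(t)$ is the unit price of hedging demand created with options. Its marginal price when created by over-insurance is $\Psi_t$, and the venue uses the cheaper source.

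**Corollary 1.** *Work under the assumptions of Theorem 3, and let*
$$C^*(\theta)=\frac{\sigma^2}{2\gamma\theta^2}\Big[\max_{0\le s\le T}s\Big(1-\frac{\cosh ks}{\cosh kT}\Big)^2\Big]^{-1}\ \ge\ \frac{\sigma^2}{2\gamma\theta^2T}.$$

*(i) If $C\le C^*(\theta)$, then $\mathcal L_\pm\sim\mathcal L^{\rm lin}$. The contract of Proposition 3(ii), floored at $-C$, achieves this cost to leading order.*

*(ii) If $\liminf C/C^*(\theta)>1$, then $\limsup\mathcal L_\pm/\mathcal L^{\rm lin}<1$.*

*(iii) If $\theta^2C\to\infty$, and in particular if $\theta$ is fixed, then*
$$\mathcal L_\pm(\theta,C)\sim\frac{\theta\sqrt{2T}}{\gamma^{3/2}\,\sigma\,\sqrt C}.$$
*A contract that depends only on the path of $S$ achieves this cost to leading order.*

The constant in (iii) involves neither $\eta$ nor $\mathfrak a$. Together with Proposition 3(iii), it shows that the small-trade game without a floor has no optimal contract.

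## 5. Numerical results

We evaluate the small-trade formulae with the values used by ABS: $T=1$, $\sigma=0.0569\times2820$, $\mathfrak r=8460$, $a_2=10^{-5}$ and $\mathfrak a=5\times10^{-6}$. The first-best gain from added liquidity is 477 USDC.

ABS take $\eta=10^{-10}$ and $\gamma=10^{-18}$, for which the agency cost is already negligible. To illustrate a pool in which deposits are hard to attribute, we take $\eta=10^4$ instead. This value is not calibrated.

| $\gamma$ | $10^{-6}$ | $10^{-5}$ | $10^{-4}$ | $10^{-3}$ |
|---|---|---|---|---|
| Full insurance, $\mathcal L^{\rm ins}$ | 0.48 | 4.7 | 43 | 239 |
| Over-insurance, $\mathcal L^{\rm lin}$ | 0.24 | 0.052 | 0.0055 | 0.00056 |

In every column $C^*(\theta)>4.4\times10^8$ USDC, which exceeds the value $2.82\times10^8$ of the whole pool in ABS. Theorem 3 is asymptotic, and we claim no error bound at these values. It suggests, however, that with plausible collateral the linear contract leaves little to improve.

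## 6. Conclusion

When an LP owns only her own shares, insurance against price risk also provides incentives. With unbounded penalties, it brings the venue arbitrarily close to the first best in the localized constant product pool. For a risk-neutral venue in the small-trade model, an obstacle problem gives the leading-order cost of a large collateral limit.

All the results assume, as ABS do, that the LP cannot hedge outside the pool. We have not determined the cost of limited collateral when trades move the pool price or when the venue is risk-averse.

## Appendix A. Proofs

### A.1 Lemmas

We first record a continuity estimate. Pinsker's inequality gives
$$\|K_T^\nu-K_T^{\nu'}\|_1^2\le\eta^{-2}\,\mathbb E^\nu\!\int(\nu-\nu')^2dt .$$
Since $\|x\|_2\le\|x\|_1^{1/4}\|x\|_3^{3/4}$, it follows that
$$\big|\mathbb E^\nu[\Xi]-\mathbb E^{\nu'}[\Xi]\big|\le c\,\|\Xi\|_{L^2(\mathbb P)}\Big(\mathbb E^\nu\!\int(\nu-\nu')^2dt\Big)^{1/8}. \tag{A.1}$$

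For a fixed contract, Hölder's inequality and $U\le V$ show that $D_T$ is bounded in $L^p(\mathbb P^\nu)$ for some $p>1$, uniformly in $\nu$. Integration by parts and the Burkholder–Davis–Gundy inequalities then give, for bounded progressive $\varphi$,
$$\mathbb E^{\mathbb Q}\!\int\varphi\,dW=\mathbb E^\nu\!\int D\varphi\,u^Wdt,\qquad \mathbb E^{\mathbb Q}\!\int\varphi\,dB^\nu=\mathbb E^\nu\!\int D\varphi\,u^Bdt. \tag{A.2}$$

**Lemma 1.** *For each contract $\mathfrak R$ there is a constant $c_{\mathfrak R}$ with the following property. If $\varepsilon\in[0,1]$, $\nu$ is an $\varepsilon$-response and $\nu+\varphi\in\mathcal A$, then*
$$\mathbb E^{\mathbb Q}[I(\varphi)]\ge-c_{\mathfrak R}\sqrt\varepsilon,\qquad\text{where}\quad I(\varphi)=\frac1\eta\int\varphi\,dB^\nu-\gamma\int\varphi\,(G-2\mathfrak a\nu)\,dt .$$

*Proof.* Let $s\in(0,1]$. By (2.1) and the form of $K^\nu$,
$$e^{-\gamma\varepsilon}\le e^{-\gamma(U(\mathfrak R,\nu+s\varphi)-U(\mathfrak R,\nu))}=\mathbb E^{\mathbb Q}\exp\Big(sI(\varphi)+s^2\Big(\gamma\mathfrak a-\frac1{2\eta^2}\Big)\int\varphi^2dt\Big).$$
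Under $\mathbb P^\nu$, the variable $I(\varphi)$ has all exponential moments, uniformly in $\nu$ and $\varphi$. The $L^p$ bound on $D_T$ transfers this to $\mathbb Q$. The right-hand side is therefore at most $1+s\,\mathbb E^{\mathbb Q}[I(\varphi)]+cs^2$, where $c$ depends on $\mathfrak R$ but not on $\nu$ or $\varphi$. Take $s=\sqrt\varepsilon$, or let $s\downarrow0$ if $\varepsilon=0$. ∎

**Lemma 2.** *If $g\in C^2(0,\infty)$ is nonnegative and convex, then*
$$\mathbb E^\nu[g(D_T)]\ge\frac12\,\mathbb E^\nu\!\int g''(D)\,D^2\,|u|^2dt .$$

*Proof.* Apply Itô's formula to $g(D)$. The jump terms are nonnegative by convexity. Projecting the continuous part $D^c$ on $(W,B^\nu)$ gives $d\langle D^c\rangle\ge D^2|u|^2dt$. Stop along a localizing sequence $\tau_m$, use $\mathbb E^\nu g(D_{\tau_m})\le\mathbb E^\nu g(D_T)$, and let $m\to\infty$. ∎

Let $\Psi$ be absolutely continuous and nondecreasing with $\Psi_0=0$, and let $\pi$ be a finite nonnegative measure on $[0,T)$. We call $(\Psi,\pi)$ *balanced* if
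$$2\mathfrak b\,\dot\Psi_t+\gamma\sigma^2\int_t^T\Psi\,ds+\pi\big((t,T)\big)=\theta(T-t)\quad\text{a.e.} \tag{A.3}$$
We use the version of $\dot\Psi$ for which (A.3) holds at every $t$. Then $0\le\dot\Psi\le\bar\nu$, and $\dot\Psi$ has total variation at most $\bar\theta T/\mathfrak b$. The *cost* of the pair is
$$\mathcal P=\mathcal E(\Psi)+\int\mathcal O_C\,d\pi .$$
Multiplying (A.3) by $\dot\Psi$ and integrating gives
$$2\mathcal E(\Psi)+\int\Psi\,d\pi=\theta\int\Psi\,dt. \tag{A.4}$$

**Lemma 3.** *Problem (4.3) has a unique maximizer $\Psi$. There is a measure $\pi$, of mass at most $\theta T$, such that $(\Psi,\pi)$ is balanced and has cost $\mathcal D$. With $c$ independent of $\theta$ and $C$,*
$$c^{-1}\theta\min(\theta,C^{-1/2})\le\mathcal D\le c\,C^{-1/2},\qquad \|\dot\Psi\|_\infty^3\le c\,\mathcal D .$$

*Proof.* The objective is strictly concave and coercive on a closed convex set, so there is a unique maximizer. Replace $\Psi_t$ by $\min\{\theta/(\gamma\sigma^2),\max_{s\le t}\Psi_s\}$. This is feasible because $\mathcal O_C$ is increasing. It does not increase $|\dot\Psi|$, and it does not decrease $\theta\Psi-\gamma\sigma^2\Psi^2/2$. By uniqueness, $\Psi$ is nondecreasing.

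Write the constraint as $\sqrt{T-t}\,\Psi_t\le(\gamma\sigma\sqrt{2\gamma C})^{-1}$ in $C[0,T]$. The zero function satisfies it strictly. A convex program with finite value and a strictly feasible point has a nonnegative Lagrange multiplier satisfying complementary slackness (Luenberger, 1969, Section 8.3, Theorem 1). Here the multiplier is a finite measure, and we let $\pi$ be $\sqrt{T-t}$ times that measure.

Then $\pi$ is carried by $\{\Psi=\mathcal O_C\}\subset(0,T)$, and (A.3) is the integrated Euler equation. Taking $t=0$ bounds the mass of $\pi$. By (A.4), $\mathcal D=\mathcal E(\Psi)+\int\Psi\,d\pi=\mathcal P$.

The upper bound on $\mathcal D$ follows from $\mathcal D\le\theta\int\mathcal O_C\,dt$. For the lower bound, test (4.3) with $\Psi_t=st$, where $s$ is a small multiple of $\min(\theta,C^{-1/2})$.

Finally, let $L=\bar\theta/(2\mathfrak b)$. By (A.3), $\dot\Psi_t\le L(T-t)$, and $\dot\Psi_s\ge\dot\Psi_t-L(s-t)$ for $s\ge t$. Hence $\dot\Psi_t^3/(3L)\le\int\dot\Psi^2ds\le\mathcal D/\mathfrak b$. ∎

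### A.2 Implementation in the constant product pool

**Proof of Proposition 1.** Let $\nu'=\operatorname{cl}((b+q)/2\mathfrak a)$ and $\varphi=\nu'-\nu$. Since $\operatorname{cl}$ is a projection, $\varphi\,(2\mathfrak a\nu'-b-q)\le0$. Lemma 1 and (A.2) give
$$0\le\mathbb E^{\mathbb Q}\!\int\varphi\,(2\mathfrak a\nu-b-q)\,dt\le-2\mathfrak a\,\mathbb E^{\mathbb Q}\!\int\varphi^2dt .$$
Thus $\varphi=0$. ∎

**Proof of Theorem 1.** Write $\varphi^n=\nu^n-\nu^*$ and $x^n=\ell^{\nu^n}-\ell^{\nu^*}$. The paths of $x^n$ are Lipschitz, with a deterministic constant independent of $n$. Put
$$F_n(\nu)=e^{-\gamma U(\mathfrak R_n,\nu)}=\mathbb E^\nu\big[e^{-\gamma\mathfrak w}\,\Gamma_n\,e^{-\gamma(Q^\nu-Q^{\nu^*})}\big],\qquad F^*=\mathbb E^{\nu^*}[e^{-\gamma\mathfrak w}].$$
Since $\mathbb E^{\nu^*}|\Gamma_n-1|\le2/n$, we have $F_n(\nu^*)\to F^*$. Therefore
$$\limsup_n F_n(\nu^n)\le F^*. \tag{A.5}$$

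*Step 1: $x_t^n\to0$ in probability for each $t<T$.* Suppose that for some $\alpha>0$ and infinitely many $n$, the event $A=\{x_t^n\le-2\alpha\}$ satisfies $\mathbb P^{\nu^n}(A)\ge\alpha$. For such $n$, taken large, let $t_j$ be the first grid point in $[t,T)$. On $A$ we have $x^n\le-\alpha$ throughout $[t_j,t_{j+1}]$.

Let $d\tilde{\mathbb P}=L^{j,+}d\mathbb P^{\nu^n}$. This measure agrees with $\mathbb P^{\nu^n}$ on $\mathcal F_{t_j}$ and leaves the intensities unchanged. Under it, $W$ is a Brownian motion $\tilde W$ plus a drift $n^2$ on $[t_j,t_{j+1}]$.

Let $A'$ be the part of $A$ on which no swap occurs in $(t_j,T]$. If $\bar\lambda$ bounds $\lambda^++\lambda^-$, then $\tilde{\mathbb P}(A')\ge\alpha e^{-\bar\lambda T}$. On $A'$ we have $d\Pi=\sigma Z_{t_j}^{-1/2}dW$ after $t_j$. So (2.1) and integration by parts give, on $A'$,
$$Q^{\nu^n}-Q^{\nu^*}\le c\big(1+\sup_s|\tilde W_s|\big)+\sigma Z_{t_j}^{-1/2}\,n^2\!\int_{t_j}^{t_{j+1}}\!x^n_s\,ds\le c\big(1+\sup_s|\tilde W_s|\big)-c_1n,$$
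where $c$ and $c_1>0$ do not depend on $n$.

Choose $R$, independent of $n$, with $\tilde{\mathbb P}(\sup|\tilde W|>R)\le\frac12\alpha e^{-\bar\lambda T}$. Use $\Gamma_n\ge L^{j,+}/(2n^2)$ and restrict the expectation to $A'\cap\{\sup|\tilde W|\le R\}$. This gives $F_n(\nu^n)\ge c\,n^{-2}e^{\gamma c_1n}$, which contradicts (A.5).

The event $\{x_t^n\ge2\alpha\}$ is treated in the same way with $L^{j,-}$. Thus $\mathbb P^{\nu^n}(|x_t^n|\ge\alpha)\to0$ for every $\alpha>0$. By the moment bounds on the densities, the same holds under $\mathbb P^{\nu^*}$.

*Step 2: linear terms vanish.* Let $\psi$ be jointly measurable with $\mathbb E^{\nu^*}\!\int\psi^2dt<\infty$. Every subsequence has a further subsequence along which, almost surely, $x_t^n\to0$ for all rational $t<T$. Along it, the bounded functions $\sqrt Z\varphi^n$ converge weakly to zero in $L^2(0,T)$, so $\int\varphi^n\psi\,dt\to0$. By dominated convergence, the limit also holds in $L^2(\mathbb P^{\nu^*})$. The Cauchy–Schwarz inequality then gives
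$$\mathbb E^{\nu^n}\Big|\int\varphi^n\psi\,dt\Big|\to0. \tag{A.6}$$

Now let $\psi$ be the integrand against $B^{\nu^*}$ in the Kunita–Watanabe decomposition of $e^{-\gamma\mathfrak w}$ under $\mathbb P^{\nu^*}$. Taking the covariance with $K_T^{\nu^n}/K_T^{\nu^*}$ yields
$$\mathbb E^{\nu^n}[e^{-\gamma\mathfrak w}]-F^*=\frac1\eta\,\mathbb E^{\nu^n}\!\int\varphi^n\psi\,dt\to0. \tag{A.7}$$

*Step 3: conclusion.* By $\Gamma_n\ge1-1/n$, the inequality $e^y\ge1+y$ and (2.1),
$$\frac{F_n(\nu^n)}{1-1/n}\ge\mathbb E^{\nu^n}\Big[e^{-\gamma\mathfrak w}\Big(1-\gamma\int\varphi^n(G-2\mathfrak a\nu^*)\,dt+\gamma\mathfrak a\int(\varphi^n)^2dt\Big)\Big].$$
By (A.6) and (A.7), the right-hand side is at least $F^*+c\,\mathbb E^{\nu^n}\!\int(\varphi^n)^2dt-o(1)$. Comparison with (A.5) gives $\mathbb E^{\nu^n}\!\int(\varphi^n)^2dt\to0$ and $F_n(\nu^n)\to F^*$. The second limit gives the convergence of $V(\mathfrak R_n)$. ∎

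**Proof of Theorem 2.** Fix $\nu^*\in\mathcal A$, and let $\Sigma=\Phi+Q^{\nu^*}$ and $\beta=\zeta/(\gamma+\zeta)$. Apply Theorem 1 with $\mathfrak w=\beta\,((\Sigma\wedge m)\vee-m)$. The contract $\mathfrak R_n'=\mathfrak R_n+P_0-V(\mathfrak R_n)$ is admissible and has the same $\varepsilon$-responses as $\mathfrak R_n$. Moreover,
$$\Phi-\mathfrak R_n'\ge\Sigma-\mathfrak w+\gamma^{-1}\log(1-1/n)+V(\mathfrak R_n)-P_0 .$$
Theorem 1 and (A.1) give
$$\liminf_n\underline J(\mathfrak R'_n)\ge\mathrm{CE}_\zeta^{\nu^*}(\Sigma-\mathfrak w)+\mathrm{CE}_\gamma^{\nu^*}(\mathfrak w)-P_0 .$$
The variable $\Sigma$ has all exponential moments, and $\gamma\beta=\zeta(1-\beta)=\rho$. As $m\to\infty$, the right-hand side therefore tends to $\mathrm{CE}_\rho^{\nu^*}(\Sigma)-P_0$. Take the supremum over $\nu^*$ and use (2.2). ∎

### A.3 The closed-form contracts

**Proof of Proposition 2.** Let $\varphi=\nu-\nu^*$. Then $\Lambda^{\nu^*}=\Lambda^\nu e^{-\gamma\int b\varphi\,dt}$, and (2.1) gives
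$$e^{-\gamma(\mathfrak R^{b,\Gamma}+Q^\nu-P_0)}=\Gamma\Lambda^\nu e^{-\gamma\Theta},\qquad \Theta=\int\varphi\,(b+G-2\mathfrak a\nu^*)\,dt-\mathfrak a\int\varphi^2dt .$$
Since $(W,B^\nu)$ is an $\mathbb F$-Brownian motion under $\mathbb P^\nu$, the measure $\Gamma\Lambda^\nu\,d\mathbb P^\nu$ is a probability, and under it $G_t$ has conditional mean $q_t$ given $\mathcal F_t$. By the projection property, $\varphi\,(b+q-2\mathfrak a\nu^*)\le0$. Jensen's inequality now gives (4.2), with equality at $\varphi=0$.

Since $\int\varphi^2dt$ is bounded, the Cauchy–Schwarz inequality turns (4.2) into
$$\Big(\mathbb E^\nu\!\int\varphi^2dt\Big)^2\le c\;\mathbb E^\nu\big[(\Gamma\Lambda^\nu)^{-1}\big]\,\big(P_0-U(\mathfrak R^{b,\Gamma},\nu)\big). \tag{A.8}$$
Together with (A.1), this proves the statement about $\underline J$ and $\overline J$. ∎

**Proof of Proposition 3.** Let $f(y)=y-1-\log y$, so that $\mathbb E^\nu[-\log D_T]=\mathbb E^\nu f(D_T)$.

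(i) If $u^W=0$, then $W$ is a $\mathbb Q$-Brownian motion and $q=0$. Proposition 1 gives $|u^B|\ge2\mathfrak a\gamma\eta|\nu|$. By (4.1) and Lemma 2 with $g=f$, the agency cost is at least
$$\mathfrak a\,\mathbb E^\nu\!\int\big[(\nu-\bar\nu)^2+2\mathfrak a\gamma\eta^2\nu^2\big]dt .$$
The pointwise minimum is at $\nu=\bar\nu/(1+2\mathfrak a\gamma\eta^2)$ and gives $\mathcal L^{\rm ins}$. Proposition 2 and (4.1) show that the stated contract attains it.

(ii) Direct substitution shows that $(\Psi^\circ,0)$ is balanced. Here $q_t=\gamma\sigma^2\int_t^T\Psi^\circ ds$, so $\nu^*=\bar\nu-\dot\Psi^\circ$. By (4.1) and (A.4), the agency cost is
$$\mathcal E(\Psi^\circ)=\frac\theta2\int\Psi^\circ dt=\mathcal L^{\rm lin}.$$
The strict inequality follows from $y-\tanh y<y^3/3$ for $y>0$.

(iii) Otherwise there are $1/m$-responses $\nu^m$ with $J(\mathfrak R,\nu^m)\to J^{\rm FB}$. By (4.1), $\mathbb E^{\nu^m}\!\int(\nu^m-\bar\nu)^2dt\to0$ and $\mathbb E^{\nu^m}f(D^m_T)\to0$. Pinsker's inequality and the uniform $L^p$ bound then give $\|D_T^m-1\|_{L^{p'}(\mathbb P^{\nu^m})}\to0$ for some $p'>1$. Hence
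$$\mathbb E^{\mathbb Q^m}[I(-\nu^m)]=\mathbb E^{\nu^m}[I(-\nu^m)]+o(1)\longrightarrow-2\mathfrak a\gamma\int\bar\nu^2dt<0,$$
which contradicts Lemma 1. ∎

### A.4 Proof of Theorem 3: the lower bound

In this subsection and the next, fix $\alpha\in(0,1/4)$ and take $C$ large. Constants and $o(\cdot)$ terms may depend on $\alpha$, but not on the contract or the strategy. Constants do not depend on $\theta$ or $C$. By Lemma 3 and the assumption on $\theta$, we have $\mathcal D\to0$ and $e^{-\epsilon C}=o(\mathcal D)$ for every $\epsilon>0$.

Let $\Psi$ solve (4.3), and write $\phi=\dot\Psi$ and $M=\gamma C$. By Lemma 3, $\|\phi\|_\infty\to0$. We test the LP's optimality against holding $\Psi_t$ fewer units, and freeze this deviation once her marginal utility has moved away from one.

*Step 1: choice of a response.* Let $\mathfrak R\ge-C$ be admissible. We may assume $J^{\rm FB}-\overline J(\mathfrak R)\le\mathcal D$, since otherwise there is nothing to prove. Choose $\varepsilon\in(0,e^{-M}]$ with $c_{\mathfrak R}\sqrt\varepsilon\le e^{-M}$. Then choose an $\varepsilon$-response $\nu$ with $J(\mathfrak R,\nu)\ge\overline J(\mathfrak R)-e^{-M}$. Set
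$$\delta=\nu-\bar\nu,\qquad \mathcal H=\mathfrak a\,\mathbb E^\nu\!\int\delta^2dt+\frac1\gamma\,\mathbb E^\nu f(D_T).$$
By (4.1),
$$\mathcal H\le J^{\rm FB}-\overline J(\mathfrak R)+2e^{-M}\le2\mathcal D, \tag{A.9}$$
and $U(\mathfrak R,\nu)\le P_0+1$. The floor on $\mathfrak R$ therefore implies
$$D_T\le e^{M+c\Upsilon}. \tag{A.10}$$

*Step 2: the deviation.* Let $\tau=\inf\{t:|D_t-1|>\alpha\}\wedge T$. Since $f(D)$ is a nonnegative submartingale, (A.9) gives $\mathbb P^\nu(\tau<T)\le c\mathcal D$. Put
$$r=\frac12\Big(\nu_\infty-\frac{\bar\theta T}{2\mathfrak a}\Big),\qquad\tilde\phi_t=\phi_t\,\mathbf 1_{\{t<\tau,\ |\delta_t|\le r\}},\qquad\tilde\Psi_t=\int_0^t\tilde\phi\,ds .$$
Then $0\le\tilde\Psi\le\Psi$, and $\nu-\tilde\phi\in\mathcal A$ for large $C$.

Apply Lemma 1 with $\varphi=-\tilde\phi$. Since $2\mathfrak a\nu=\theta(T-t)+2\mathfrak a\delta$ and $\int\tilde\phi\,G\,dt=\sigma\int\tilde\Psi\,dW$, identity (A.2) gives
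$$\mathbb E^\nu\!\int D\tilde\phi\,\theta(T-t)\,dt\le\mathbb E^\nu\!\int_0^\tau\! D\Big(\sigma\tilde\Psi u^W-\frac{\tilde\phi\,u^B}{\gamma\eta}-2\mathfrak a\tilde\phi\,\delta\Big)dt+\mathbb E^\nu[D_T\,\Xi]+o(\mathcal D), \tag{A.11}$$
where $\Xi=\sigma\tilde\Psi_\tau(W_T-W_\tau)$.

The set $\{\tilde\phi\ne\phi\}$ has $\mathbb P^\nu\otimes dt$ measure at most $c\mathcal D$, and $\|\phi\|_\infty\to0$. The left-hand side of (A.11) is therefore at least
$$(1-\alpha)\,\theta\int\Psi\,dt-o(\mathcal D)=(1-\alpha)\big(\mathcal D+\mathcal E(\Psi)\big)-o(\mathcal D). \tag{A.12}$$
Young's inequality, applied to each of the three products, bounds the first term on the right of (A.11) by
$$(1+\alpha)\Big(\mathcal E(\Psi)+\frac1{2\gamma}\,\mathbb E^\nu\!\int_0^\tau|u|^2dt+\mathfrak a\,\mathbb E^\nu\!\int\delta^2dt\Big). \tag{A.13}$$

*Step 3: the tail.* For any constant $A>0$,
$$D_T\,\Xi\le A|\Xi|+\frac{1+\alpha}\gamma\,D_T\mathbf 1_{\{D_T>A\}}+D_T\,\Xi\,\mathbf 1_{\{\gamma\Xi>1+\alpha\}} .$$
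The first term has mean at most $cA\|\Psi\|_\infty\mathbb P^\nu(\tau<T)=o(\mathcal D)$.

For the last term we use the obstacle. Given $\mathcal F_\tau$, the variable $\gamma\Xi$ is centered Gaussian with variance at most $1/(2M)$. Hence $\mathbb P^\nu(\gamma\Xi>1+\alpha)\le e^{-(1+\alpha)^2M}$. By (A.10) and Hölder's inequality with exponent $1+\alpha$ on the indicator, the last term has mean at most $c\,e^Me^{-(1+\alpha)M}=o(\mathcal D)$. Thus
$$\mathbb E^\nu[D_T\,\Xi]\le\frac{1+\alpha}\gamma\,\mathbb E^\nu\big[D_T\mathbf 1_{\{D_T>A\}}\big]+o(\mathcal D). \tag{A.14}$$

*Step 4: the risk premium covers both contributions.* Take a continuous $\chi:(0,\infty)\to[0,1]$ that equals one on $(0,1+\alpha]$ and zero on $[1+2\alpha,\infty)$. Define $f_1$ by $f_1''(y)=\chi(y)/y^2$ and $f_1(1)=f_1'(1)=0$. Then $0\le f_1\le f$ and $f_1'\le2\alpha$. We can therefore choose $A$, depending only on $\alpha$, such that $f(y)-f_1(y)\ge(1-3\alpha)y$ for $y>A$. Lemma 2 with $g=f_1$ gives
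$$\mathbb E^\nu f(D_T)\ge\frac12\,\mathbb E^\nu\!\int_0^\tau|u|^2dt+(1-3\alpha)\,\mathbb E^\nu\big[D_T\mathbf 1_{\{D_T>A\}}\big].$$
Combining this with (A.11)–(A.14), we obtain
$$(1-\alpha)\big(\mathcal D+\mathcal E(\Psi)\big)\le(1+\alpha)\,\mathcal E(\Psi)+\frac{1+\alpha}{1-3\alpha}\,\mathcal H+o(\mathcal D).$$
Lemma 3 gives $\mathcal E(\Psi)\le\mathcal D$, so
$$\mathcal H\ge\frac{(1-3\alpha)^2}{1+\alpha}\,\mathcal D-o(\mathcal D).$$
Use (A.9) and let $\alpha\downarrow0$ to conclude that $\liminf\mathcal L_-/\mathcal D\ge1$. ∎

### A.5 Proof of Theorem 3: the upper bound

Let $(\Psi,\pi)$ be a balanced pair with mass $|\pi|\le\theta T$ and cost $\mathcal P\le cC^{-1/2}$. We construct an admissible contract $\hat{\mathfrak R}\ge-C$ such that, for some $\epsilon>0$,
$$J^{\rm FB}-\underline J(\hat{\mathfrak R})\le\big(\sqrt{1+\alpha}+o(1)\big)\mathcal P+c\,e^{-\epsilon C}. \tag{A.15}$$
Applying this to the pair of Lemma 3 and letting $\alpha\downarrow0$ gives $\limsup\mathcal L_+/\mathcal D\le1$, which completes the proof of the theorem.

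*Step 1: the contract.* Now let $M=\gamma C/(1+\alpha)$, $n=\lceil M\rceil$, $t_j=jT/n$ and $\phi=\dot\Psi$. For $0\le j<n$, set
$$\pi_j=\pi\big([t_j,t_{j+1})\big),\qquad\mu_j=\sqrt{\frac{2M}{T-t_j}},\qquad p_j=\frac{\pi_j}{\sigma\mu_j(T-t_j)},\qquad p=\sum_jp_j .$$
Since $\mathcal O_C$ is increasing and $M(T-t_j)\ge T/2$,
$$p\le\gamma\sqrt{1+\alpha}\int\mathcal O_C\,d\pi,\qquad p_j\le c\,\pi_j,\qquad|\pi|\le c\sqrt M\,\mathcal P. \tag{A.16}$$
In particular, $p\le1/2$ for large $C$. Let $\check W_t=W_t-\gamma\sigma\int_0^t\Psi\,ds$, and define
$$L_t^j=\exp\Big(\mu_j(\check W_{t\vee t_j}-\check W_{t_j})-\frac{\mu_j^2}2(t-t_j)^+\Big),\qquad\mathcal M_t=1-p+\sum_jp_jL_t^j .$$
The process $\mathcal M$ is the likelihood ratio for a drift that starts at a random time, as in Shiryaev (1963). Take $\mathfrak R=\mathfrak R^{b,\Gamma}$ with
$$b=\frac{\phi}{\gamma\eta^2},\qquad\Gamma=\Gamma^\Psi\mathcal M_T .$$
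For each fixed $C$, these satisfy the hypotheses of Proposition 2. Let $\hat{\mathfrak R}=\mathfrak R\vee(-C)$. This contract is admissible because $\hat{\mathfrak R}\ge\mathfrak R$.

*Step 2: the response to $\mathfrak R$.* Under $\Gamma^\Psi d\mathbb P$, the process $\check W$ is a Brownian motion. Girsanov's theorem, applied to each term of the mixture, gives
$$q_t=\gamma\sigma^2\int_t^T\Psi\,ds+\frac1{\mathcal M_t}\sum_j\pi_jL_t^j\,\frac{T-(t\vee t_j)}{T-t_j}.$$
Write the second summand as $\pi((t,T))+e_t$. By (A.3), $\nu^*=\operatorname{cl}(\bar\nu-\phi+e/2\mathfrak a)$. Since $0\le\bar\nu-\phi\le\nu_\infty$, it follows that
$$|\nu^*-\bar\nu+\phi|\le c\,(|e|\wedge1).$$

For $t\in[t_i,t_{i+1})$, let $R_t=\sum_{j\le i}\pi_jL_t^j$. The sum in the formula for $q_t$ differs from $\pi((t,T))$ by at most $\pi_i+R_t$. Also $\mathcal M_t\ge1/2$ and $|\mathcal M_t-1|\le p+cR_t$. Hence
$$|e_t|\le c\,(\pi_i+p+R_t).$$

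Starting from zero, $R$ jumps by $\pi_j$ at $t_j$. Between jumps, $dR=v\,(dW-\gamma\sigma\Psi\,dt)$ with $\mu_0R\le v\le\mu_{n-1}R$. The drift is nonpositive, so Itô's formula gives, under any $\mathbb P^\nu$,
$$0\le\mathbb E^\nu\log(1+R_{T-})\le|\pi|-\frac{\mu_0^2}2\,\mathbb E^\nu\!\int\Big(\frac R{1+R}\Big)^2dt .$$
Thus $\mathbb E^\nu\!\int(R\wedge1)^2dt\le4T|\pi|/M$. By (A.16),
$$\mathbb E^\nu\!\int(|e|\wedge1)^2dt\le c\Big(\frac{|\pi|^2}n+p^2+\frac{|\pi|}M\Big)\le\frac{c\,\mathcal P}{\sqrt M}.$$
Since $\int\phi^2dt\le\mathcal P/\mathfrak b$, we conclude that
$$\mathfrak a\,\mathbb E^{\nu^*}\!\int(\nu^*-\bar\nu)^2dt\le\mathfrak a\int\phi^2dt+o(\mathcal P). \tag{A.17}$$

*Step 3: the cost before flooring.* Define
$$\mathfrak R^\sharp=\mathfrak R+\frac1\gamma\log\frac{\mathcal M_T}{1-p}=P_0-Q^{\nu^*}-\frac1\gamma\log\big((1-p)\,\Gamma^\Psi\Lambda^{\nu^*}\big).$$
Then $\mathfrak R\le\mathfrak R^\sharp$. The functions $b$ and $\Psi$ are uniformly bounded and have uniformly bounded variation. Integration by parts therefore gives $|\mathfrak R^\sharp|\le c\Upsilon$ and $(\Gamma\Lambda^\nu)^{-1}\le e^{c\Upsilon}$. By (4.1), (A.16) and (A.17),
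$$\begin{aligned}J^{\rm FB}-J(\mathfrak R^\sharp,\nu^*)&=\mathfrak a\,\mathbb E^{\nu^*}\!\int(\nu^*-\bar\nu)^2dt+\int\Big(\frac{\phi^2}{2\gamma\eta^2}+\frac{\gamma\sigma^2}2\Psi^2\Big)dt-\frac{\log(1-p)}\gamma\\&\le\big(\sqrt{1+\alpha}+o(1)\big)\mathcal P.\end{aligned} \tag{A.18}$$

*Step 4: the floor has an exponentially small effect.* Since $\Psi\ge0$ and $\mu_j^2(T-t_j)=2M$, we have $\|L_T^j\|_{L^m(\mathbb P^\nu)}\le e^{(m-1)M}$ for every real $m\ge1$. By Minkowski's inequality, the same bound holds for $\mathcal M_T$.

Let $s=\alpha/2$, and use $\mathbf 1_{\{\mathfrak R<-C\}}\le e^{-s\gamma(\mathfrak R+C)}$. For every $\nu\in\mathcal A$ and every fixed $m>1+s$, Hölder's inequality gives
$$\begin{aligned}0\le e^{-\gamma U(\mathfrak R,\nu)}-e^{-\gamma U(\hat{\mathfrak R},\nu)}&\le e^{-s(1+\alpha)M}\,\mathbb E^\nu\big[\mathcal M_T^{1+s}e^{c\Upsilon}\big]\\&\le c\,\exp\big\{[(m-1)(1+s)-s(1+\alpha)]M\big\}.\end{aligned}$$
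As $m\downarrow1+s$, the square bracket tends to $-\alpha^2/4$. For a suitable $m$, the difference is therefore exponentially small in $C$, uniformly in $\nu$.

Now let $\nu$ be an $e^{-M}$-response to $\hat{\mathfrak R}$. Then $P_0-U(\mathfrak R,\nu)$ is exponentially small. By (A.8), so is $\mathbb E^\nu\!\int(\nu-\nu^*)^2dt$. By (A.1), so is $|J(\mathfrak R^\sharp,\nu)-J(\mathfrak R^\sharp,\nu^*)|$. Finally, $\hat{\mathfrak R}\le\mathfrak R^\sharp+(c\Upsilon-C)^+$, and the last term has exponentially small mean. Together with (A.18), this proves (A.15). ∎

### A.6 Proof of Corollary 1

Since $(\Psi^\circ,0)$ is balanced, $\Psi^\circ$ is the unique maximizer of (4.3) without the obstacle, and its value is $\mathcal L^{\rm lin}$. It satisfies $\Psi^\circ\le\mathcal O_C$ exactly when $C\le C^*(\theta)$.

(i) In this case $\mathcal D=\mathcal L^{\rm lin}$, and Theorem 3 applies. For the pair $(\Psi^\circ,0)$, the construction of Subsection A.5 is the floored linear contract.

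(ii) Rescaling $\Psi$ by $\theta$ shows that $\mathcal D/\mathcal L^{\rm lin}$ is a nonincreasing function of $C/C^*(\theta)$ alone. By uniqueness of $\Psi^\circ$, it is strictly below one when $C/C^*(\theta)>1$. Apply Theorem 3.

(iii) We always have
$$\mathcal D\le\theta\int\mathcal O_C\,dt=\frac{\theta\sqrt{2T}}{\gamma^{3/2}\sigma\sqrt C}.$$
Conversely, take a smooth $\psi\le\mathcal O_1$ with $\psi_0=0$, and test (4.3) with $\psi/\sqrt C$. This gives
$$\mathcal D\ge\frac\theta{\sqrt C}\Big(\int\psi\,dt-\frac{\mathcal E(\psi)}{\theta\sqrt C}\Big).$$
Let $\theta\sqrt C\to\infty$, and then let $\int\psi\,dt$ increase to $\int\mathcal O_1\,dt$. With Theorem 3, this proves the stated equivalence.

The pair $(0,\theta\,dt)$ is balanced and has cost $\theta\int\mathcal O_C\,dt$, so by (A.15) its contract achieves this cost to leading order. For this pair $b=0$. Hence $\nu^*$, $Q^{\nu^*}$ and $\hat{\mathfrak R}$ are functionals of $S$ alone. ∎
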